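# When Noise Makes the Dual Method Fast: Logarithmic Iteration Bounds for Positive Definite Sparse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a large covariance matrix that is both sparse and positive definite is a basic task in multivariate analysis. The dual proximal gradient method (DPGM) of Li, Xia, and Zhao solves Rothman's log-barrier formulation with one eigendecomposition per step. When the dimension $d$ is proportional to the sample size $n$ and the penalty weights have order $n^{-1/2}$, its known iteration bound is $O(d\log(1/\varepsilon))$. We show that noise in the input can reduce this to $O(\log d\,\log(1/\varepsilon))$, with high probability, simultaneously for all starting points and all accuracies $\varepsilon$.

The result assumes a fixed barrier parameter, weights of order $n^{-1/2}$, and Gaussian samples with $d=O(n)$. The population covariance is arbitrary, subject to bounds on its norm and on the diagonal of its inverse. We cover three cases: $d/n$ is at most a constant below one; the common weight is a large enough multiple of $n^{-1/2}$; or the weights come from one step of the minimax concave penalty. The bound also holds for any input with bounded rows after a Gaussian perturbation at the scale of the weights. Without noise, DPGM can need $\Omega(d)$ iterations. With noise, the condition number at the solution can still be $\Omega(d)$, so the speedup comes from the active dual constraints.

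## 1 Introduction

Covariance estimates are the input to principal component analysis, discriminant analysis and portfolio selection. In high dimensions they must be regularized, and thresholding is the standard way to exploit sparsity (Bickel and Levina 2008). Because a thresholded matrix may be indefinite, Xue, Ma, and Zou (2012) added an eigenvalue constraint, while Rothman (2012) added a barrier. The latter choice gives the positive definite sparse covariance estimation (PDSCE) problem

$$\hat\Sigma=\arg\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1,\tag{1}$$

with sample covariance $S$ and nonnegative weights $W$.

Problem (1) has been solved by block coordinate descent (Rothman 2012), proximal Newton steps (Kyrillidis et al. 2014) and the primal proximal gradient method, PGM (Wei and Zhao 2023). Li, Xia, and Zhao introduced DPGM, which was much faster than all three in their experiments. They proved linear convergence by bounding the spectrum of the iterates. For weights of size $\rho$, their condition number is of order $\rho^2d^2/\tau$. It exceeds $10^7$ in their experiments with $d=1000$, yet DPGM stops there after 20 to 63 iterations. This raises the question of how the iteration count depends on $d$ for random data.

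We study weights of size $\rho=\lambda/\sqrt n$ with $\lambda$ fixed. This is the critical scale for thresholding when $d\asymp n$ (Cheng and Singer 2013; Deshpande and Montanari 2016). In the four settings of Section 2, and for fixed $\tau$, we prove that **DPGM needs $O(\log d\,\log(1/\varepsilon))$ iterations with high probability** (Theorem 9). The algorithm is unchanged, and no sparsity of the population is assumed. Table 1 compares the bounds.

| Method | Reference | Input | Iterations |
|---|---|---|---|
| PGM, DPGM | Li, Xia, and Zhao | any bounded $S\succeq0$ | $O(d\log(1/\varepsilon))$ |
| DPGM, unit step | Proposition 4 | worst-case $S$ and start | $\Omega(d)$ to halve the error |
| DPGM | Theorem 9 | settings (a)–(d), any start | $O(\log d\,\log(1/\varepsilon))$ |

*Table 1: Dimension dependence for $d\asymp n$, $\rho\asymp n^{-1/2}$ and fixed $\tau$.*

The closest earlier analyses are those of Li, Xia, and Zhao and, for the graphical lasso, of Dalal and Rajaratnam (2017). Both rest on eigenvalue bounds. Restricted strong convexity gives fast rates for many statistical problems, up to statistical precision (Agarwal, Negahban, and Wainwright 2012). Genericity theorems give quadratic growth for almost every instance, without quantifying the constant (Drusvyatskiy, Ioffe, and Lewis 2016). Our result is a quantitative smoothed analysis in the spirit of Spielman and Teng (2004), valid at every accuracy.

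The proof has three parts. First, the directions in which the dual objective is nearly flat lie close to a deterministic incoherent subspace, up to a low-rank term. Second, noise makes every dual constraint active with constant probability. Third, the active constraints block all flat directions at once, even though they depend on one another and on the solution. The third part adapts sampling arguments from matrix completion (Rudelson 1999; Candès and Recht 2009; Negahban and Wainwright 2012).

## 2 Preliminaries

### Notations

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The $i$th row of $A$ is $A_{i\cdot}$, and $\circ$ is the entrywise product. Throughout, $d\ge2$, $0<\tau\le1$, and $W$ is symmetric and nonnegative with zero diagonal. Problem (1) has a unique solution for every symmetric $S$.

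### The dual problem

Let $f(\Sigma)=\frac12\|\Sigma-S\|_F^2-\tau\log\det\Sigma$. The dual of (1) maximizes

$$h(\Gamma)=\min_{\Sigma\succ0}\{f(\Sigma)+\langle\Gamma,\Sigma\rangle\}\quad\text{over}\quad\mathcal B=\{\Gamma=\Gamma^\top:|\Gamma_{ij}|\le W_{ij}\}.$$

The inner minimizer is $\nabla h(\Gamma)=J_\tau(S-\Gamma)$, where $J_\tau(x)=(x+\sqrt{x^2+4\tau})/2$ acts on eigenvalues. This proximal map is 1-Lipschitz in Frobenius norm. With $\hat Z=\tau\hat\Sigma^{-1}$, the optimal pair is characterized by

$$\hat\Sigma-\hat Z+\hat\Gamma=S,\qquad\hat\Gamma\in\mathcal B,\qquad\hat\Gamma_{ij}\hat\Sigma_{ij}=W_{ij}|\hat\Sigma_{ij}|.\tag{2}$$

DPGM is the iteration

$$\Sigma_t=J_\tau(S-\Gamma_t),\qquad\Gamma_{t+1}=\mathcal P_{\mathcal B}(\Gamma_t+\eta_t\Sigma_t),$$

where $\mathcal P_{\mathcal B}$ is projection onto $\mathcal B$. We allow any steps $\eta_t\ge1/2$ that satisfy

$$h(\Gamma_{t+1})\ge h(\Gamma_t)+\langle\Sigma_t,\Gamma_{t+1}-\Gamma_t\rangle-\tfrac1{2\eta_t}\|\Gamma_{t+1}-\Gamma_t\|_F^2.\tag{3}$$

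This includes $\eta_t=1$, and backtracking by halving from a trial step of at least one.

### Random inputs

Fix $\kappa\ge1$ and $\gamma,\lambda>0$. Let $d\le\gamma n$ and $\rho=\lambda/\sqrt n$. In the *sampling model*, $S=n^{-1}\sum_{l=1}^nx_lx_l^\top$ with independent $x_l\sim N(0,\Sigma^\star)$, where

$$\|\Sigma^\star\|_{\rm op}\le\kappa,\qquad\max_j\Omega_{jj}\le\kappa,\qquad\Omega=(\Sigma^\star)^{-1}.\tag{4}$$

We consider four settings.

- **(a)** The sampling model with $\gamma<1$ and any deterministic weights $W_{ij}\le\rho$.
- **(b)** The sampling model with any $\gamma$, off-diagonal weights equal to $\rho$, and $\lambda\ge C_0\tau^{-6}$ for a suitable $C_0=C_0(\kappa,\gamma)\ge1$.
- **(c)** The sampling model with any $\gamma$ and off-diagonal weights $W_{ij}=(\rho-|S_{ij}|/b)_+$, for a fixed $b\ge1$. These are the one-step weights (Zou and Li 2008) of the minimax concave penalty (Zhang 2010), linearized at $S$.
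- **(d)** $S=S_0+H/\sqrt n$, with any $\gamma$ and any deterministic weights $W_{ij}\le\rho$. Here $S_0$ is any symmetric matrix with rows of Euclidean norm at most $\kappa$, and $H$ is symmetric with independent $N(0,1)$ entries on and above the diagonal.

Constants $c,C>0$ depend only on $\kappa,\gamma,b$. The threshold implicit in "large $d$" may also depend on $\lambda$ and $\tau$.

## 3 Eigenvalue Bounds for the PDSCE Solution

The barrier makes the solution stable in the semidefinite order, however small its eigenvalues are.

**Lemma 1.** *(i) If the rows of $S$ have norm at most $L\ge1$, then for every $i$,*
$$\|\hat\Sigma_{i\cdot}\|_2\le2L,\qquad\sum_kW_{ik}|\hat\Sigma_{ik}|\le2L^2,\qquad\hat Z_{ii}\le3L.$$

*(ii) For two instances $(S,W)$ and $(S',W')$, let $\Delta$ denote primed minus unprimed data or solutions. Put $r=\|\Delta S\|_F+\|\Delta W\|_F$ and $\mathcal E=\|\Delta\Sigma\|_F^2-\langle\Delta\Sigma,\Delta Z\rangle$. Then*

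$$\|\Delta\Sigma\|_F^2\le\mathcal E\le\langle\Delta\Sigma,\Delta S\rangle+\|\Delta\Sigma\|_F\|\Delta W\|_F,\tag{5}$$

$$(\Delta Z_{ij})^2\le\hat Z_{ii}\hat Z'_{jj}\,\mathcal E/\tau,\qquad\hat Z\preceq\Big(1+\frac r{2\sqrt\tau}\Big)^2\hat Z'.\tag{6}$$

We combine this with Gaussian concentration.

**Assumption 1.** The pair $(S,W)$ is a function of a standard Gaussian vector $g$. For some $L\ge1$, the rows of $S$ always have norm at most $L$, and
$$\|S(g)-S(g')\|_F+\|W(g)-W(g')\|_F\le Ld^{-1/2}\|g-g'\|_2.$$

Our settings satisfy this assumption after a truncation used only in proofs. In the sampling model, write the data matrix as $(\Sigma^\star)^{1/2}G$ and project $G$, in Frobenius norm, onto $\{\|G\|_{\rm op}\le(2+\sqrt\gamma)\sqrt n\}$. In setting (d), project $H$ onto $\{\|H\|_{\rm op}\le4\sqrt d\}$. We call the result the *truncated instance*. Its matrix $S$ is $C/\sqrt n$-Lipschitz and has rows of norm at most $C$. For large $d$, it equals the original instance with probability at least $1-e^{-cd}$ (Davidson and Szarek 2001).

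**Theorem 2.** *Under Assumption 1, the deterministic matrix $Z_0=\mathbb E\hat Z$ has diagonal entries at most $3L$. With probability at least $1-e^{-2d}$,*
$$\hat Z\preceq\frac{25L^2}{\tau}Z_0,\qquad\text{equivalently}\qquad\hat\Sigma\succeq\frac{\tau^2}{25L^2}Z_0^{-1}.$$

Thus $\hat\Sigma$ can be nearly singular only in directions that are fixed before the data are drawn. Symmetry can exclude such directions altogether.

**Corollary 3.** *In the sampling model with any $\gamma$, let $\Sigma^\star$ be block diagonal with blocks of size at most $k$. For any deterministic weights and large $d$, $\lambda_{\min}(\hat\Sigma)\ge c\tau^2/k$ with probability at least $1-e^{-cd}$.*

For comparison, the deterministic lower bound of Li, Xia, and Zhao has order $\tau/(\rho d)$.

## 4 Limits of Existing Analyses

Neither a worst-case argument nor a sharper eigenvalue bound can give our main theorem.

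**Proposition 4.** *The following hold with absolute constants and off-diagonal weights equal to $\rho$.*

1. *Let $d$ be large and even, and let $\rho=d^{-1/2}$. There are $S$ with $2I\preceq S\preceq CI$ and $\Gamma_0\in\mathcal B\setminus\{\hat\Gamma\}$ such that DPGM with unit steps satisfies $\|\Gamma_t-\hat\Gamma\|_F\ge\frac12\|\Gamma_0-\hat\Gamma\|_F$ for all $t\le(d-4)/96$.*
2. *There are instances of setting (a), with $n\asymp d$ and $\lambda=1$, for which the Hessians of $f$ at $\hat\Sigma$ and of $-h$ at $\hat\Gamma$ have condition number at least $cd$, with probability tending to one.*

The matrix in part 1 is an admissible population covariance. Given that matrix exactly, DPGM can need $\Omega(d)$ iterations to halve its error. Given its sample covariance from $2d$ observations, with the same weights, DPGM needs only $O(\log d)$ by Theorem 9.

## 5 Active Dual Constraints

If $\hat\Sigma_{ij}\ne0$, moving $\Gamma_{ij}$ away from $\hat\Gamma_{ij}$ has a first-order cost. If $W_{ij}=0$, it cannot move at all. We need one of these events to have constant probability at every entry.

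**Assumption 2.** With $g$ and $L$ as in Assumption 1, $\|W\|_\infty\le L/\sqrt d$. Moreover, there are $a\in(0,1]$ and an $L$-Lipschitz map $g\mapsto w\in[0,1]^{d\times d}$ such that
$$w_{ij}W_{ij}\le L|\hat\Sigma_{ij}|\quad\text{and}\quad\mathbb Ew_{ij}\ge a\qquad\text{for all }i,j.$$

The difficulty in verifying this is that the barrier could cancel the noise in $S_{ij}$. The next lemma limits such cancellation.

**Lemma 5.** *Let $i\ne j$ and $s>0$. Let $S,S'$ have rows of norm at most $L\ge1$ and share the weights $W$, with $W_{ij}\le s/8$. Suppose that*
$$S'-S=s\,[e_i(e_j+v)^\top+(e_j+v)e_i^\top].$$
*Put $\beta=\tau/(512L^2)$ and $A=\{j\}\cup\operatorname{supp}\hat\Sigma_{i\cdot}\cup\operatorname{supp}\hat\Sigma'_{i\cdot}$. If $\|v_A\|_2^2\le\beta$, then $|\hat\Sigma'_{ij}-\hat\Sigma_{ij}|\ge\beta s$.*

When $d>n$, the rank constraint prevents moving one entry of $S$ alone, so we must allow $v\ne0$. We control $v_A$ by proving that the rows of $\hat\Sigma$ are sparse. The proof uses Stein's identity, as in the degrees-of-freedom calculation for the lasso (Zou, Hastie, and Tibshirani 2007).

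**Lemma 6.** *In the sampling model with off-diagonal weights $\lambda/\sqrt n$ and $\lambda\le n$, every row satisfies*
$$\mathbb E\,\#\{k\ne i:\hat\Sigma_{ik}\ne0\}\le\frac{Cn}{\tau\sqrt\lambda}.$$

**Theorem 7.** *In each of settings (a)–(d), for large $d$, the truncated instance satisfies Assumptions 1 and 2 with $L=C(1+\lambda)$ and $a=\tau e^{-C(1+\lambda^2)}$.*

## 6 Convergence Analysis

The central estimate is a quadratic growth bound on the entire feasible set, with no additive error.

**Theorem 8.** *Under Assumptions 1 and 2, with probability at least $1-e^{-2d}-d^{-15}$,*
$$h(\hat\Gamma)-h(\Gamma)\ge\frac{c_1a^4\tau^3}{L^8\log(d/a)}\,\|\Gamma-\hat\Gamma\|_F^2\qquad\text{for all }\Gamma\in\mathcal B,$$
*where $c_1>0$ is an absolute constant.*

Quadratic growth implies linear convergence by a standard argument (Necoara, Nesterov, and Glineur 2019). This gives the main result.

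**Theorem 9.** *Consider any of settings (a)–(d), let $d$ be large, and put*
$$\theta=\frac{\tau^7e^{-C(1+\lambda^2)}}{\log d}.$$
*With probability at least $1-d^{-10}$, for every symmetric $\Gamma_0$, all steps $\eta_t\ge1/2$ satisfying (3), and every $t\ge0$,*
$$\|\Sigma_t-\hat\Sigma\|_F\le\|\Gamma_t-\hat\Gamma\|_F\le(1+\theta)^{-t/2}\|\Gamma_0-\hat\Gamma\|_F.$$
*In particular, for fixed $\tau,\lambda,\gamma,\kappa,b$, both errors are at most $\varepsilon\|\Gamma_0-\hat\Gamma\|_F$ after $O(\log d\,\log(1/\varepsilon))$ iterations.*

## 7 Conclusion

In settings (a)–(d), noise reduces the dimension dependence of DPGM from linear to at most logarithmic, even when the solution is badly conditioned.

The theorem concerns dependence on $d$. Its constants are too large to predict iteration counts at $\tau=10^{-4}$. It does not cover thresholds of order $\sqrt{\log d/n}$. It also leaves open the sampling model with $d\ge n$ and a common weight below the level in setting (b), which includes the synthetic experiments of Li, Xia, and Zhao. In that case, Theorem 8 reduces the question to a constant lower bound on $\mathbb E\min\{1,\sqrt n|\hat\Sigma_{ij}|\}$ for each entry.

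## References

Agarwal, A.; Negahban, S.; and Wainwright, M. J. 2012. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 40(5).

Beck, A.; and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1).

Bickel, P. J.; and Levina, E. 2008. Covariance regularization by thresholding. *Ann. Statist.*, 36(6).

Candès, E. J.; and Recht, B. 2009. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9(6).

Cheng, X.; and Singer, A. 2013. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2(4).

Dalal, O.; and Rajaratnam, B. 2017. Sparse Gaussian graphical model estimation via alternating minimization. *Biometrika*, 104(2).

Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

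Deshpande, Y.; and Montanari, A. 2016. Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.*, 17.

Drusvyatskiy, D.; Ioffe, A. D.; and Lewis, A. S. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26(1).

Hoory, S.; Linial, N.; and Wigderson, A. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4).

Kyrillidis, A.; Mahabadi, R. K.; Tran-Dinh, Q.; and Cevher, V. 2014. Scalable sparse covariance estimation via self-concordance. In *Proc. AAAI*.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. AMS.

Li, F.; Xia, W.; and Zhao, Z. Positive definite sparse covariance estimation via dual space optimization.

Muirhead, R. J. 1982. *Aspects of Multivariate Statistical Theory*. Wiley.

Necoara, I.; Nesterov, Y.; and Glineur, F. 2019. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 175.

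Negahban, S.; and Wainwright, M. J. 2012. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *J. Mach. Learn. Res.*, 13.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.*, 1206.

Rothman, A. J. 2012. Positive definite estimators of large covariance matrices. *Biometrika*, 99(3).

Rudelson, M. 1999. Random vectors in the isotropic position. *J. Funct. Anal.*, 164(1).

Spielman, D. A.; and Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3).

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4).

Wei, Q.; and Zhao, Z. 2023. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Trans. Signal Process.*, 71.

Xue, L.; Ma, S.; and Zou, H. 2012. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.*, 107(500).

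Zhang, C.-H. 2010. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 38(2).

Zou, H.; Hastie, T.; and Tibshirani, R. 2007. On the "degrees of freedom" of the lasso. *Ann. Statist.*, 35(5).

Zou, H.; and Li, R. 2008. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.*, 36(4).

## Appendix: Proofs

We use three standard facts. Here $g$ and $g'$ are standard Gaussian vectors of the appropriate dimensions.

**(G1)** A real $L$-Lipschitz function $F(g)$ has variance at most $L^2$, and $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2L^2)}$. If a set has Gaussian measure at least $1/2$, the distance from $g$ to it exceeds $t$ with probability at most $e^{-t^2/2}$ (Ledoux 2001).

**(G2)** If $F$ is vector-valued and $L$-Lipschitz, and $\Phi\ge0$ is convex, then $\mathbb E\Phi(F-\mathbb EF)\le\mathbb E\Phi(\frac\pi2Lg')$. Indeed, the Maurey–Pisier inequality (Pisier 1986) bounds the left side by $\mathbb E\Phi(\frac\pi2\nabla F(g)\tilde g)$, where $\tilde g$ is an independent copy of $g$. Given $g$, the vector $\nabla F(g)\tilde g$ is centered Gaussian with covariance at most $L^2I$. Add an independent Gaussian vector and apply Jensen's inequality.

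**(G3)** For symmetric $N\times N$ matrices $A_e$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_eg_eA_e\Big)\le N\exp\Big(\tfrac12\Big\|\sum_eA_e^2\Big\|_{\rm op}\Big)$$
(Tropp 2012, Lemmas 3.4 and 4.3).

### Proof of Lemma 1

(i) By (2), the identity $(\hat\Sigma\hat Z)_{ii}=\tau$ reads
$$\|\hat\Sigma_{i\cdot}\|_2^2+\sum_kW_{ik}|\hat\Sigma_{ik}|=\tau+\langle\hat\Sigma_{i\cdot},S_{i\cdot}\rangle\le1+L\|\hat\Sigma_{i\cdot}\|_2.$$
This gives the first two bounds. Since $W_{ii}=0$, we also have $\hat Z_{ii}=\hat\Sigma_{ii}-S_{ii}\le3L$.

(ii) By (2), $\mathcal E=\langle\Delta\Sigma,\Delta S-\Delta\Gamma\rangle$, and
$$\langle\Delta\Sigma,\Delta\Gamma\rangle\ge\sum_{i,j}\Delta W_{ij}\big(|\hat\Sigma'_{ij}|-|\hat\Sigma_{ij}|\big)\ge-\|\Delta W\|_F\|\Delta\Sigma\|_F.$$
The resolvent identity gives $-\Delta Z=\hat Z\,\Delta\Sigma\,\hat Z'/\tau$. With $Y=\hat Z^{1/2}\Delta\Sigma\,\hat Z'^{1/2}$, it follows that
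$$-\langle\Delta\Sigma,\Delta Z\rangle=\|Y\|_F^2/\tau,\qquad|\Delta Z_{ij}|\le(\hat Z_{ii}\hat Z'_{jj})^{1/2}\|Y\|_F/\tau.$$
These relations prove (5) and the first part of (6).

Let $\mu_1,\dots,\mu_d>0$ be the eigenvalues of $\hat\Sigma^{-1}\hat\Sigma'$. By (5),
$$\tau\sum_p(\mu_p^{1/2}-\mu_p^{-1/2})^2=-\langle\Delta\Sigma,\Delta Z\rangle\le r\|\Delta\Sigma\|_F-\|\Delta\Sigma\|_F^2\le r^2/4.$$
Hence $\mu_p^{1/2}\le1+r/(2\sqrt\tau)$ for all $p$, which is the second part of (6). ∎

### Proof of Theorem 2 and Corollary 3

Lemma 1(i) shows that $Z_0$ is finite, with diagonal at most $3L$. Clearly $Z_0\succ0$.

Fix a unit vector $v$ and put $u=Z_0^{-1/2}v$. By Markov's inequality, the set $\{g':u^\top\hat Z(g')u\le2\}$ has measure at least $1/2$. By (G1), except with probability $e^{-9d/2}$, it contains a point within distance $3\sqrt d$ of $g$. For this pair of instances $r\le3L$, so (6) gives
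$$u^\top\hat Z(g)u\le2\Big(1+\frac{3L}{2\sqrt\tau}\Big)^2\le\frac{25L^2}{2\tau}.$$
Take a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. Since $9^de^{-9d/2}\le e^{-2d}$, the theorem follows.

For the corollary, let $U$ be a diagonal sign matrix that is constant on blocks. The truncated $S$ has the same law as $USU$, and $\hat Z(USU)=U\hat Z(S)U$. So $Z_0$ is block diagonal, and $\|Z_0\|_{\rm op}\le3Lk$. Apply the theorem with $L=C$. ∎

### Proof of Lemma 5

Row $i$ of $\Delta\Sigma$ is supported on $A$. By (5),
$$\mathcal E\le2s|\Delta\Sigma_{ij}|+2s\sqrt{\mathcal E}\,\|v_A\|_2,\qquad\text{hence}\qquad\mathcal E\le4s|\Delta\Sigma_{ij}|+4\beta s^2.$$
On the other hand, $\Delta S_{ij}=s(1+v_j)\ge3s/4$ and $|\Delta\Gamma_{ij}|\le2W_{ij}\le s/4$. Using (2) and Lemma 1,
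$$s/2\le|\Delta\Sigma_{ij}|+|\Delta Z_{ij}|\le(1+3L/\sqrt\tau)\sqrt{\mathcal E}\le4L\sqrt{\mathcal E/\tau}.$$
Thus $\mathcal E\ge8\beta s^2$. Comparing the two bounds on $\mathcal E$ proves the claim. ∎

### Proof of Lemma 6

Write coordinate $i$ of $x_l$ as its conditional mean given the other coordinates plus $\sigma\zeta_l$. Here $\sigma^2=1/\Omega_{ii}\in[1/\kappa,\kappa]$, and the $\zeta_l$ are independent standard Gaussians, independent of the other coordinates. With $\partial_l=\partial/\partial\zeta_l$,
$$\partial_lS=\frac\sigma n(e_ix_l^\top+x_le_i^\top),\qquad\partial_l^2S=\frac{2\sigma^2}ne_ie_i^\top.$$
By (5), $\hat\Sigma$ is 1-Lipschitz in $S$. It is therefore almost everywhere differentiable in $\zeta$, with polynomially bounded derivatives. We estimate
$$Q=\sum_l\langle\partial_l\hat\Sigma,\partial_lS\rangle$$
from both sides. Put $M=\max\{1,\|S\|_{\rm op}\}$, so that $\mathbb EM^2\le C$.

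*Upper bound.* Gaussian integration by parts gives
$$\mathbb EQ=2\sigma\,\mathbb E\langle\hat\Sigma_{i\cdot},\xi\rangle,\qquad\xi=\frac1n\sum_l\zeta_lx_l-\sigma e_i.$$
Each $\xi_k$ is an average of independent centered variables with bounded fourth moments, so $\mathbb E\xi_k^4\le C/n^2$. Apply $|\langle y,\xi\rangle|\le\|y\|_1^{1/2}\|y\|_2^{1/2}\|\xi\|_4$ to the off-diagonal part of the row. Lemma 1(i) gives
$$|\langle\hat\Sigma_{i\cdot},\xi\rangle|\le2M^{3/2}\rho^{-1/2}\|\xi\|_4+2M|\xi_i|.$$
By Hölder's inequality,
$$\mathbb EQ\le C\rho^{-1/2}(d/n^2)^{1/4}+Cn^{-1/2}\le C\lambda^{-1/2}.$$

*Lower bound.* Let $\mathcal H(B)=B+\hat ZB\hat Z/\tau$, a positive definite operator. Differentiating (2), and passing to the limit in (5), gives
$$\mathcal H(\partial_l\hat\Sigma)+\partial_l\hat\Gamma=\partial_lS,\qquad0\le\langle\partial_l\hat\Sigma,\mathcal H(\partial_l\hat\Sigma)\rangle\le\langle\partial_l\hat\Sigma,\partial_lS\rangle.$$

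Let $A=\{k\ne i:\hat\Sigma_{ik}\ne0\}$. Let $y_l$ equal $x_l$ on $A$ and vanish elsewhere, and put $B_l=e_iy_l^\top+y_le_i^\top$. The entries of $\hat\Gamma$ on the support of $\hat\Sigma$ are locally constant, so $\langle B_l,\partial_l\hat\Gamma\rangle=0$. Cauchy–Schwarz in the inner product defined by $\mathcal H$ now yields
$$(2\sigma\operatorname{tr}S_{AA})^2=\Big(\sum_l\langle B_l,\partial_lS\rangle\Big)^2\le Q\sum_l\langle B_l,\mathcal H(B_l)\rangle.$$
By Lemma 1(i), the last sum is at most
$$2n\operatorname{tr}S_{AA}+\frac{4n}\tau\hat Z_{ii}\operatorname{tr}(\hat Z_{AA}S_{AA})\le\frac{38nM^3|A|}\tau.$$

Since $\Sigma^\star_{kk}\ge1/\Omega_{kk}\ge1/\kappa$, the event $\{M\le C,\ \min_kS_{kk}\ge1/(2\kappa)\}$ fails with probability at most $(d+1)e^{-cn}$. On this event $Q\ge c\tau|A|/n$, and $Q\ge0$ almost surely. Therefore
$$\mathbb E|A|\le\frac{Cn}{\tau}\,\mathbb EQ+d(d+1)e^{-cn}\le\frac{Cn}{\tau\sqrt\lambda}.\qquad∎$$

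### Proof of Theorem 7

Assumption 1 holds for the truncated instance by Section 3, and $\|W\|_\infty\le\lambda\sqrt{\gamma/d}$. Set $w_{ii}=1$. Fix $i\ne j$; all estimates below are uniform in this pair.

*Setting (c).* Take $w_{ij}=\min\{1,(\sqrt n|S_{ij}|-b\lambda)_+\}$. Then $w$ is $C$-Lipschitz and $w_{ij}W_{ij}=0$. The summands of the untruncated $S_{ij}$ have variance at least $\kappa^{-2}$ and bounded third absolute moments. Apply the Berry–Esseen theorem to the tail on the side of the sign of $\Sigma^\star_{ij}$. For large $d$ it gives
$$\mathbb P(\sqrt n|S_{ij}|\ge b\lambda+1)\ge e^{-C(1+\lambda^2)}.$$
Truncation changes this probability by at most $e^{-cd}$, which proves this case.

*Reduction in the other settings.* We may assume $\lambda\ge1$. Take $w_{ij}=\min\{1,\sqrt n|\hat\Sigma_{ij}|\}$. Then $w$ is $C$-Lipschitz by (5), and $w_{ij}W_{ij}\le\lambda|\hat\Sigma_{ij}|$.

Put $s=8\rho$. We will couple the untruncated $S$ with a shifted matrix $S'$. Both will have rows of norm at most a constant $L_0=L_0(\kappa,\gamma)\ge1$ with probability $1-o(1)$. Let $\beta=\tau/(512L_0^2)$ and
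$$\mathcal A=\{S:|\hat\Sigma_{ij}(S)|\ge\beta s/2\}.$$
On $\mathcal A$ we have $w_{ij}\ge4\beta$. Allowing again for truncation, it suffices to prove
$$\mathbb P(S\in\mathcal A)\ge e^{-C\lambda^2}.\tag{7}$$

Whenever Lemma 5 applies, at least one of $S,S'$ belongs to $\mathcal A$. We also have the data-processing bound
$$\mathbb P(S'\in\mathcal A)\log\frac1{\mathbb P(S\in\mathcal A)}\le\mathrm{KL}(S'\,\|\,S)+\log2,$$
where KL is the divergence between the laws. So (7) follows if Lemma 5 applies with probability at least $1/2$ and $\mathrm{KL}(S'\|S)\le C\lambda^2$.

*Setting (d).* Take $S'=S+s(e_ie_j^\top+e_je_i^\top)$. Lemma 5 applies with $v=0$, and the divergence is $ns^2/2=32\lambda^2$.

*Setting (a).* Use the same shift, but compare densities directly. The Wishart density is
$$p(S)\propto(\det S)^{(n-d-1)/2}e^{-n\langle\Omega,S\rangle/2}.$$
Let $V$ and $\Omega_2$ be the $\{i,j\}$ principal submatrices of $S^{-1}$ and $\Omega$, and put $m=n-d+2\ge(1-\gamma)n$. The matrix $nV^{-1}$ is Wishart with $m$ degrees of freedom and scale $\Omega_2^{-1}$ (Muirhead 1982, Theorem 3.2.11). Thus
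$$V=(n/m)\,\Omega_2^{1/2}Y^{-1}\Omega_2^{1/2},$$
where $Y$ is the sample covariance of $m$ standard Gaussian vectors in $\mathbb R^2$. Since $\|\Omega_2\|_{\rm op}\le2\kappa$, there is an event $F$ of probability at least $1/2$ on which the row bounds hold and
$$\|V\|_{\rm op}\le C,\qquad|(n-d-1)V_{ij}-n\Omega_{ij}|\le C\sqrt n.$$

The two nonzero eigenvalues of $S^{-1}(S'-S)$ sum to $2sV_{ij}$. On $F$ their moduli are at most $Cs\le1/2$. Hence $S'\succ0$, and
$$\log\frac{p(S')}{p(S)}\ge s\big[(n-d-1)V_{ij}-n\Omega_{ij}\big]-Cns^2\ge-C\lambda^2.$$
Translation invariance of Lebesgue measure gives $\mathbb P(F,\ S'\in\mathcal A)\le e^{C\lambda^2}\mathbb P(S\in\mathcal A)$. By Lemma 5,
$$\tfrac12\le\mathbb P(F)\le(1+e^{C\lambda^2})\,\mathbb P(S\in\mathcal A),$$
which proves (7).

*Setting (b).* Let $T=I+se_ie_j^\top\Omega$ and $S'=TST^\top$. This is the sample covariance of $n$ Gaussian observations with covariance
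$$T\Sigma^\star T^\top=\Sigma^\star+s(e_ie_j^\top+e_je_i^\top)+s^2\Omega_{jj}e_ie_i^\top.$$
We have $T^{-1}e_k=e_k-s\Omega_{jk}e_i/(1+s\Omega_{ij})$ and $\|\Omega\|_\infty\le\kappa$. So this covariance satisfies (4) with $2\kappa$ for large $d$. Moreover,
$$\mathrm{KL}(S'\|S)\le\frac n2\big[2s\Omega_{ij}+s^2\Omega_{ii}\Omega_{jj}-2\log(1+s\Omega_{ij})\big]\le C\lambda^2.$$

The difference $S'-S$ has the form in Lemma 5, with
$$v=(S-\Sigma^\star)\Omega e_j+\tfrac s2(\Omega S\Omega)_{jj}\,e_i.$$
The variable $e_j^\top\Omega x_l$ has variance $\Omega_{jj}\le\kappa$. Hence $\mathbb E\|v\|_4^4\le Cd/n^2+Cs^4\le C/n$ for large $d$. Apply Lemma 6 to both $S$ and $S'$. For the set $A$ of Lemma 5,
$$\mathbb E\|v_A\|_2^2\le(\mathbb E|A|)^{1/2}(\mathbb E\|v\|_4^4)^{1/2}\le C\tau^{-1/2}\lambda^{-1/4}.$$
This is at most $\beta/4$ if $\lambda\ge C_0\tau^{-6}$ with $C_0$ large enough. By Markov's inequality, Lemma 5 applies with probability at least $3/4-o(1)$. This proves (7). ∎

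### Proof of Theorem 8

Set
$$\omega=\frac a{50},\quad\Lambda=\log\frac d\omega,\quad\delta=\frac{\omega^2}{100L^2\Lambda},\quad K=\frac{9L^2}\delta,\quad R=\frac{25L^2}\tau,\quad\theta_0=\frac{\omega^2\tau}{16KR^2}.$$
Then $\theta_0\ge c_1a^4\tau^3/(L^8\log(d/a))$ for an absolute $c_1>0$. We prove growth with constant $\theta_0$.

**Step 1: a deterministic incoherent subspace.** Let $(z_p,u_p)$ be orthonormal eigenpairs of $Z_0$. Let $P$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto
$$\operatorname{span}\{u_pu_q^\top:z_pz_q>K\},$$
and let $P^\perp$ be the complementary projection. We have $P\preceq Z_0\otimes Z_0/K$, and the diagonal of $Z_0$ is at most $3L$. Therefore, for all $i,j$ and all matrices $X$,
$$\|P(e_ie_j^\top)\|_F^2\le\delta,\qquad\|P^\perp(Z_0^{1/2}XZ_0^{1/2})\|_F\le\sqrt K\|X\|_F.\tag{8}$$

**Step 2: a uniform sampling bound.** For $0\le k\le d$, let $\mathcal D_k$ be the deterministic set of matrices $D$ satisfying
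$$\|D\|_F=1,\qquad kd\|D\|_\infty^2\le\delta,\qquad\|P^\perp(D-M)\|_F\le\omega$$
for some $M$ with $\operatorname{rank}M\le k$ and $\|M\|_F\le d$. We claim that, with probability at least $1-d^{-15}$,
$$\sum_{i,j}w_{ij}D_{ij}^2\ge a/2\qquad\text{for all }k\text{ and all }D\in\mathcal D_k.\tag{9}$$
Put $\tilde w=w-\mathbb Ew$ and $q(X)=\sum_{i,j}\tilde w_{ij}X_{ij}^2$. It suffices to show $|q(D)|\le22\omega$.

*The subspace.* Regard $p_{ij}=P(e_ie_j^\top)$ as a vector in $\mathbb R^{d^2}$, and put $A_{ij}=p_{ij}p_{ij}^\top$. By (8), $\sum A_{ij}^2\preceq\delta P$. Apply (G2) to the convex functions $x\mapsto\operatorname{tr}\exp(\pm t\sum x_{ij}A_{ij})$, then apply (G3), and optimize $t$ in Markov's inequality. This gives
$$\mathbb P\Big(\Big\|\sum\tilde w_{ij}A_{ij}\Big\|_{\rm op}>\omega\Big)\le2d^2\exp\Big(-\frac{2\omega^2}{\pi^2L^2\delta}\Big)\le2d^2e^{-20\Lambda}.$$
Outside this event,
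$$|q(X)|\le\omega\|X\|_F^2\qquad\text{whenever }PX=X.\tag{10}$$

*Representatives for the low-rank part.* Let $k\ge1$. Every admissible $M$ factors as $UV^\top$, with $U,V\in\mathbb R^{d\times k}$ of Frobenius norm at most $d$. Take $\omega/(2d)$-nets of these two balls. Their products give at most
$$(5d^2/\omega)^{2dk}\le e^{4dk\Lambda}$$
matrices $M_0$, and every admissible $M$ is within $\omega$ of one of them.

For each $M_0$, choose a representative $D_0\in\mathcal D_k$ with $\|P^\perp(D_0-M_0)\|_F\le2\omega$, if one exists. Every $D\in\mathcal D_k$ then has a representative with $\|P^\perp(D-D_0)\|_F\le4\omega$.

For a fixed representative, both $q(D_0)$ and $\|P(\tilde w\circ D_0)\|_F$ are Lipschitz in $g$, with constant at most $L\|D_0\|_\infty\le L\sqrt{\delta/(kd)}$. The first has mean zero. By (G1), the covariance of $w$ is at most $L^2I$, so
$$\mathbb E\|P(\tilde w\circ D_0)\|_F^2\le L^2\sum_{i,j}(D_0)_{ij}^2\|p_{ij}\|_2^2\le L^2\delta\le\omega^2.$$
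By (G1) again, except with probability $3e^{-50dk\Lambda}$,
$$|q(D_0)|\le\omega,\qquad\|P(\tilde w\circ D_0)\|_F\le2\omega.\tag{11}$$
For $k=0$, use the single representative $D_0=0$. The total failure probability of (10) and (11), over all representatives, is at most
$$2d^2e^{-20\Lambda}+\sum_{k\ge1}3e^{-46dk\Lambda}\le d^{-15}.$$

*Combining the bounds.* Write $D=D_0+X+E$, with $X=P(D-D_0)$ and $E=P^\perp(D-D_0)$. Then $\|X\|_F\le2$ and $\|E\|_F\le4\omega$. By (10) and (11),
$$|q(D_0+X)|\le\omega+8\omega+4\omega=13\omega.$$
Since $\|\tilde w\|_\infty\le1$, we also have $|q(D)-q(D-E)|\le4\omega(2+4\omega)\le9\omega$. This proves (9).

**Step 3: every nearly flat direction belongs to some $\mathcal D_k$.** Work on the event where (9) and $\hat Z\preceq RZ_0$ both hold. For $\Gamma\in\mathcal B$, put
$$D=\Gamma-\hat\Gamma,\qquad\Sigma=\nabla h(\Gamma),\qquad N=\hat Z^{-1/2}(\tau\Sigma^{-1})\hat Z^{-1/2}-I.$$
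Let $\nu_1,\dots,\nu_d>-1$ be the eigenvalues of $N$. Since $\nabla f(\Sigma)=-\Gamma$, we have
$$D=(\hat\Sigma-\Sigma)+\hat Z^{1/2}N\hat Z^{1/2}\tag{12}$$
and, using (2),
$$\begin{aligned}h(\hat\Gamma)-h(\Gamma)&=f(\hat\Sigma)-f(\Sigma)-\langle\nabla f(\Sigma),\hat\Sigma-\Sigma\rangle-\langle\hat\Sigma,D\rangle\\&=\tfrac12\|\hat\Sigma-\Sigma\|_F^2+\tau\sum_p\big(\nu_p-\log(1+\nu_p)\big)+\sum_{i,j}|\hat\Sigma_{ij}||D_{ij}|.\end{aligned}\tag{13}$$

Suppose that this gap is less than $\theta_0r^2$, where $r=\|D\|_F>0$. Split $N=N_1+N_2$ spectrally, with $N_2$ containing the eigenvalues greater than one, and let $k=\operatorname{rank}N_2$. Since $\nu-\log(1+\nu)\ge\min\{\nu^2,1\}/4$, identity (13) implies
$$\|\hat\Sigma-\Sigma\|_F\le\sqrt{2\theta_0}\,r\le\omega r/2,\qquad\|N_1\|_F^2+k\le4\theta_0r^2/\tau.$$

Put $B=\hat Z^{1/2}N_1\hat Z^{1/2}$ and $M=\hat Z^{1/2}N_2\hat Z^{1/2}$, so that $M$ has rank $k$. The matrix $U=Z_0^{-1/2}\hat Z^{1/2}$ satisfies $\|U\|_{\rm op}^2\le R$, and $B=Z_0^{1/2}UN_1U^\top Z_0^{1/2}$. By (8),
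$$\|P^\perp B\|_F\le\sqrt K\,R\,\|N_1\|_F\le\omega r/2.$$
Thus (12) gives $\|P^\perp(D-M)\|_F\le\omega r$.

Next, $\|\hat Z\|_{\rm op}\le\operatorname{tr}\hat Z\le3Ld$, so $\|B\|_F\le6Ld\sqrt{\theta_0/\tau}\,r\le dr/4$. By (12), $\|M\|_F\le dr$. Finally, $\|D\|_\infty\le2L/\sqrt d$, so
$$kd\|D/r\|_\infty^2\le16L^2\theta_0/\tau\le\delta.$$

We have shown that $D/r\in\mathcal D_k$. By (9), Assumption 2 and (13),
$$\frac{ar^2}2\le\sum w_{ij}D_{ij}^2\le2\sum w_{ij}W_{ij}|D_{ij}|\le2L\sum|\hat\Sigma_{ij}||D_{ij}|<2L\theta_0r^2.$$
This contradicts $\theta_0<a/(4L)$. Theorem 2 and Step 2 give the stated probability. ∎

### Proof of Theorem 9

Apply Theorems 7 and 8 to the truncated instance. For large $d$, with probability at least $1-d^{-10}$, it equals the original instance and
$$h(\hat\Gamma)-h(\Gamma)\ge\theta\|\Gamma-\hat\Gamma\|_F^2\qquad\text{for all }\Gamma\in\mathcal B.$$
A projected gradient step satisfying (3) obeys
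$$2\eta_t\big(h(\Gamma)-h(\Gamma_{t+1})\big)\le\|\Gamma_t-\Gamma\|_F^2-\|\Gamma_{t+1}-\Gamma\|_F^2\qquad\text{for all }\Gamma\in\mathcal B,\tag{14}$$
whether or not $\Gamma_t$ is feasible (Beck and Teboulle 2009, Lemma 2.3). Take $\Gamma=\hat\Gamma$ and use the growth bound at $\Gamma_{t+1}$. Since $2\eta_t\ge1$,
$$(1+\theta)\|\Gamma_{t+1}-\hat\Gamma\|_F^2\le\|\Gamma_t-\hat\Gamma\|_F^2.$$
The primal bound follows because $\nabla h$ is 1-Lipschitz. ∎

### Proof of Proposition 4

**Part 1.** Let $A$ be the adjacency matrix of a 3-regular graph on $d$ vertices whose Laplacian has spectral gap at least an absolute constant $g_0>0$ (Hoory, Linial, and Wigderson 2006). Let $N=\mathbf1\mathbf1^\top-I-A$ and $\mu=\tau/(\rho d/2-3)$. Define
$$\hat\Sigma=\frac4{g_0}(3I-A)+\mu I,\qquad\hat\Gamma=\rho(N/2-A),\qquad S=\hat\Sigma-\tau\hat\Sigma^{-1}+\hat\Gamma.$$
These matrices satisfy (2). The eigenvalue of $S$ on $\mathbf1$ is $3+\mu-5\rho$. On $\mathbf1^\perp$, the eigenvalues of $\hat\Sigma$ lie in $[4,C]$ and $\hat\Gamma$ has norm at most $5\rho$. Hence $2I\preceq S\preceq CI$ for large $d$.

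Take $\Gamma_0=\hat\Gamma+\rho N/2\in\mathcal B$, so that $\|\Gamma_0-\hat\Gamma\|_F^2=(d-4)/4$. Write $\Gamma_0=\Gamma'-E$, where
$$\Gamma'=\hat\Gamma+\tfrac\rho2\mathbf1\mathbf1^\top,\qquad E=\tfrac\rho2(I+A),\qquad\|E\|_F=1.$$
Since $\nabla h\succ0$, we have $h(\Gamma')\ge h(\hat\Gamma)$. Also, $\nabla h(\Gamma')$ equals $\hat\Sigma$ minus a nonnegative multiple of $\mathbf1\mathbf1^\top$. Smoothness of $h$ therefore gives
$$h(\hat\Gamma)-h(\Gamma_0)\le\langle\hat\Sigma,E\rangle+\tfrac12=\tfrac12\rho\mu d+\tfrac12\le3.$$
By (14) with $\Gamma=\Gamma_t$, each unit step increases $h$ by at least $\frac12\|\Gamma_{t+1}-\Gamma_t\|_F^2$. Cauchy–Schwarz gives $\|\Gamma_t-\Gamma_0\|_F^2\le6t$. For $t\le(d-4)/96$, this is at most $\frac14\|\Gamma_0-\hat\Gamma\|_F^2$, which proves the claim.

**Part 2.** For large $d$, fix a symmetric matrix $\Theta$ with zero diagonal, off-diagonal entries in $\{1,-3\}$, and $\|\Theta\|_{\rm op}\le4\sqrt d$. Such a matrix exists because a Wigner matrix with centered entries of this form has norm $(2\sqrt3+o(1))\sqrt d$. Since $\mathbf1^\top\Theta\mathbf1=o(d^2)$, a fraction $3/4+o(1)$ of its entries equal $1$.

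Put $\alpha=1/100$, $\Sigma^\star=I+\alpha\Theta/\sqrt d$, $n=d/\alpha^4$ and $\rho=n^{-1/2}$. With probability tending to one, $\|S-\Sigma^\star\|_{\rm op}\le3\alpha^2$ (Davidson and Szarek 2001). We also have $\|\hat\Gamma\|_F\le\alpha^2\sqrt d$, $J_\tau'(1)\ge1/2$, and $|J_\tau''|\le1$ on $[1/2,3/2]$. Since $\hat\Sigma=J_\tau(S-\hat\Gamma)$, the Lipschitz bound and Taylor's theorem give
$$\big\|\hat\Sigma-J_\tau(1)I-J_\tau'(1)\alpha\Theta/\sqrt d\big\|_F\le(3+1+8)\alpha^2\sqrt d.$$

Consequently, at most $576\alpha^2d^2<0.06d^2$ pairs have $\Theta_{ij}=1$ and $\hat\Sigma_{ij}\le0$. So $\hat\Gamma_{ij}=\rho$ for at least $2d^2/3$ pairs, and (2) gives
$$\|\hat Z\|_{\rm op}\ge d^{-1}\mathbf1^\top(\hat\Gamma-S)\mathbf1\ge\rho d/3-2\ge c\sqrt d.$$
The Hessian of $f$ at $\hat\Sigma$ has largest eigenvalue $1+\|\hat Z\|_{\rm op}^2/\tau\ge cd$. Its smallest eigenvalue is at most $5$, because $\lambda_{\max}(\hat\Sigma)\ge\hat\Sigma_{11}\ge S_{11}\ge1/2$. The Hessian of $-h$ at $\hat\Gamma$ is its inverse and has the same condition number. ∎
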